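\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example~\ref{ex:chairs} (continued)}
\newtheorem{remark}{Remark}

\newcommand{\Res}{\mathit{Res}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\ca}{\mathsf{ca}}
\newcommand{\pca}{\mathsf{pca}}
\newcommand{\ENE}{\exists\mathsf{NE}}
\newcommand{\Att}{\mathcal{A}}

\title{Limits of Tolerance in Atomic Contribution Games:\\
A Dichotomy for Threshold Attitudes\\ towards Resource Contention}
\author{Claude}
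\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a resource contribution game, single-minded and parsimonious players put
resources into a common pool, from which each hopes to draw a bundle. Troquard
proved that, with atomic endowments, a pure Nash equilibrium always exists if
every player rejects every oversubscribed pool.

We determine how far this theorem extends among \emph{threshold attitudes}. Under
such an attitude a player requires, of each resource type, a stock that lies
between the largest claim and the sum of the claims, may depend on her own claim,
and does not decrease when claims are added. With atomic endowments, a non-empty
set of threshold attitudes guarantees an equilibrium if and only if it consists of
a single attitude, which is independent of the player's own claim and adds in full
every new claim that exceeds the current requirement. For every other finite
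non-empty set, deciding whether an equilibrium exists is NP-hard.

In particular, if a stock is accepted once it covers either all the claims or
$\lambda$ times the largest one, the guarantee holds exactly when
$\lambda\geq 2$. The most tolerant threshold attitude with the guarantee requires
the largest sum of a superincreasing set of claims. We also settle two cases left
open by Troquard: with atomic endowments, equilibrium existence is NP-complete for
contention-tolerant players and for private contention-averse players.
\end{abstract}

\section{Introduction}

People who share equipment seldom stock enough of it for everyone to use at once.
A tool library or a computing cluster is overbooked by design, and its members put
up with this up to a point. When the members supply the stock themselves, the
place where they draw the line decides whether their contributions ever settle.

The \emph{resource contribution games} of Troquard~\cite{Tr24} are a model of such
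situations. Each player puts part of her endowment into a pool. If the pool
contains her goal she is potentially satisfied, and she lays a claim to it. The
pool is contentious if these claims cannot all be met together. A player first
wants a pool that she finds good, and then wants to contribute as little as
possible.

The existence theorem of~\cite{Tr24} concerns atomic endowments, which can be
contributed unit by unit. If the players are \emph{public contention-averse}, that
is, if they reject every contentious pool, then there is a pure Nash equilibrium.
There may be none if they ignore contention (\emph{contention-tolerant} players),
or if they mind it only on the resources they want (\emph{private
contention-averse} players). In these two cases, the complexity of deciding
existence was left open. We ask how much contention the players can tolerate
before the existence theorem fails.

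\paragraph{A little tolerance, and a lot.}
One might expect the theorem to survive a small amount of tolerance and to break
under a large amount. Neither expectation is right.

\begin{example}\label{ex:chairs}
The residents of a building pool folding chairs for their dinner parties. Ada
needs four chairs and owns four. Ben needs five and owns four. Both accept a pool
that is at most one chair short of the total claim.

Ada brings her chairs. Ben adds his, since eight chairs are enough for claims that
add up to nine. Ada now takes hers back: the remaining four suit her, and are too
few for Ben to claim. Then Ben takes his back too. There is no equilibrium.
\end{example}

\begin{excont}
Ben buys two more chairs. Twenty neighbours move in, who each need five chairs and
own none. The residents now accept a pool that covers either all the claims or
twice the largest one. Ada bringing four chairs and Ben bringing six is an
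equilibrium, with $10$ chairs for claims that add up to $109$.
\end{excont}

We will see that the second convention yields an equilibrium for all goals and all
atomic endowments, with any number of players and of resource types. No factor
smaller than two does so.

\paragraph{Threshold attitudes.}
In both conventions, and in the three kinds of preferences of~\cite{Tr24}, a
player looks at each resource type separately and compares its stock with a
threshold. The threshold is determined by the claims on that resource and by her
own claim. It lies between the largest claim and the sum of the claims, and it
does not decrease when a claim is added. We call any such specification a
\emph{threshold attitude}, and we let different players have different attitudes.

With atomic endowments, equilibria turn out to be guaranteed exactly when two
conditions hold. First, all the players use the same threshold $f(S)$ for a
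multiset $S$ of claims, whatever their own claim is. Second,
\[
b>f(S)\quad\Longrightarrow\quad f(S+b)\geq f(S)+b\enspace,
\]
where $S+b$ is $S$ with one more claim of size $b$. Small claims may be absorbed
by the existing stock, but a claim that exceeds the whole stock must be put on top
of it.

\paragraph{Outline.}
All the results assume atomic endowments, except Proposition~\ref{prop:bundles}.
Section~\ref{sec:prelim} defines the games and the threshold attitudes.
Section~\ref{sec:existence} proves that the two conditions are sufficient
(Theorem~\ref{thm:existence}) and identifies the most tolerant attitude that meets
them. Section~\ref{sec:necessity} proves that they are necessary
(Theorem~\ref{thm:char}). Section~\ref{sec:complexity} shows that deciding
existence is NP-hard for every finite set of threshold attitudes that violates
them (Theorem~\ref{thm:dichotomy}), which settles the two open cases.
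Section~\ref{sec:variants} shows that the factor two remains optimal beyond
threshold attitudes, and that atomicity cannot be dropped. Related work and open
problems are discussed in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Vector and multiset notations}

Let $\Res$ be a finite set of resource types. We identify a collection of
resources with a vector in $\mathbb{N}^{\Res}$, and write for instance $2A+B$. Its
\emph{size} is the sum of its coordinates. The order $\leq$ and the maximum $\vee$
are coordinatewise, and $x<y$ means $x\leq y$ and $x\neq y$. As in~\cite{Tr24}, an
input lists every unit of resource, so quantities are written in unary.

The letters $S$ and $T$ denote finite multisets of positive integers. We write
$\max T$ and $\Sigma T$ for the largest element and the sum, both of which are $0$
when $T$ is empty. The multisets $T+b$ and $T-b$ have one occurrence of $b$ added
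and removed, respectively. By convention, $T-0=T$.

\subsection{Resource contribution games}

\begin{definition}[\cite{Tr24}]
A \emph{resource contribution game with bags of atomic resources} (RCGBAR) has a
set $N=\{1,\dots,n\}$ of players, and for each player $i$ a \emph{goal}
$\gamma_i\in\mathbb{N}^{\Res}$ and an \emph{endowment}
$\epsilon_i\in\mathbb{N}^{\Res}$.
\end{definition}

A \emph{choice} of player $i$ is a vector $P_i\in\mathbb{N}^{\Res}$ with
$P_i\leq\epsilon_i$. She \emph{contributes} if $P_i\neq 0$, and she is a
\emph{dummy} if $\epsilon_i=0$. A \emph{profile} $P=(P_1,\dots,P_n)$ produces the
\emph{pool} $\out(P)=\sum_iP_i$. We call $x(r)$ the \emph{level} of the resource
$r$ in the pool $x$.

The players \emph{potentially satisfied} in $x$, or \emph{satisfied} for short,
form the set $\sat(x)=\{j\in N\mid\gamma_j\leq x\}$. The \emph{claims} on $r$ form
the multiset
\[
T_r(x)=\{\gamma_j(r)\mid j\in\sat(x),\ \gamma_j(r)>0\}\enspace.
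\]
We always have $x(r)\geq\max T_r(x)$. The resource $r$ is \emph{oversubscribed} if
$x(r)<\Sigma T_r(x)$, and $x$ is \emph{contentious} if some resource is
oversubscribed.

\subsection{Attitudes and preferences}

\begin{definition}\label{def:attitude}
A \emph{threshold attitude} is a function $\alpha$ that assigns an integer
$\alpha(c,T)$ to every multiset $T$ and every $c$ with $c\in T$ or $c=0$, in such
a way that:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\max T\leq\alpha(c,T)\leq\Sigma T$;
\item $\alpha(c,T)\leq\alpha(c,T+b)$ for every positive integer $b$.
\end{enumerate}
A \emph{rule} is a threshold attitude that does not depend on $c$. We write its
values as $f(T)$.
\end{definition}

From now on, an \emph{attitude} is a threshold attitude, and a \emph{game} is an
RCGBAR in which each player $i$ has an attitude $\alpha_i$.

\begin{definition}
A player $i\in\sat(x)$ \emph{accepts} the resource $r$ in $x$ if
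$x(r)\geq\alpha_i(\gamma_i(r),T_r(x))$, and \emph{rejects} it otherwise. The pool
$x$ is \emph{good} for $i$ if $i\in\sat(x)$ and $i$ accepts every resource. A
profile is good for $i$ if its pool is.
\end{definition}

By (A1), only an oversubscribed resource can be rejected. In particular, a
resource at level $0$ is never rejected. The contention-tolerant, public
contention-averse and private contention-averse preferences of~\cite{Tr24} are,
in this order, the attitudes
\[
\ct(c,T)=\max T,\qquad \ca(c,T)=\Sigma T,\qquad
\pca(c,T)=\begin{cases}\Sigma T&\text{if }c>0\\ \max T&\text{if }c=0\enspace.\end{cases}
\]
Thus (A1) says that an attitude lies between $\ct$ and $\ca$.

Preferences are as in~\cite{Tr24}. Player $i$ \emph{strictly prefers} $P$ to $Q$
if $P$ is good for her and $Q$ is not, or if $P_i<Q_i$ and the two profiles are
both good or both not good for her. A (pure) \emph{Nash equilibrium} is a profile
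from which no player can reach a strictly preferred profile by changing her own
choice. The next fact only unfolds the definition, and we use it without further
mention.

\begin{fact}
A profile $P$ is a Nash equilibrium iff for every player $i$, either
\begin{enumerate}
\item $P$ is good for $i$, and no smaller choice of $i$ yields a profile good for
her; or
\item $P_i=0$, and no choice of $i$ yields a profile good for her.
\end{enumerate}
In particular, a Nash equilibrium is good for every player who contributes.
\end{fact}

We borrow the following term from Harks and Klimm~\cite{HK12}.

\begin{definition}
A non-empty set $\Att$ of attitudes is \emph{consistent} if every game with
attitudes in $\Att$ has a Nash equilibrium. An attitude $\alpha$ is consistent if
$\{\alpha\}$ is.
\end{definition}

\subsection{Best responses}

The deficit-covering procedure of~\cite[Algorithm~1]{Tr24} carries over to all
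attitudes.

\begin{lemma}\label{lem:closure}
For every player $i$ and every vector $y$, there is a least vector
$\cl_i(y)\geq y$ that is good for $i$. If $\alpha_i$ is computable in polynomial
time, so is $\cl_i(y)$.
\end{lemma}
\begin{proof}
For $x\geq\gamma_i$, let $F_i(x)(r)=\alpha_i(\gamma_i(r),T_r(x))$. The map $F_i$
depends only on $\sat(x)$, and it is monotone by (A2). Such an $x$ is good for $i$
iff $F_i(x)\leq x$.

Let $z_0=y\vee\gamma_i$ and $z_{k+1}=z_k\vee F_i(z_k)$. By induction, every good
$x\geq y$ is above every $z_k$. For some $k<n$ we have $\sat(z_{k+1})=\sat(z_k)$.
Then $F_i(z_{k+1})=F_i(z_k)\leq z_{k+1}$, so $z_{k+1}$ is good.
\end{proof}

\begin{corollary}\label{cor:verification}
For a finite set of attitudes computable in polynomial time, one can decide in
polynomial time whether a profile is a Nash equilibrium.
\end{corollary}
\begin{proof}
For each $i$, let $y=\out(P)-P_i$. Check that $P_i=\cl_i(y)-y$ if
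$\cl_i(y)-y\leq\epsilon_i$, and that $P_i=0$ otherwise.
\end{proof}

\section{Rules that guarantee a Nash equilibrium}\label{sec:existence}

\begin{definition}
A rule $f$ is \emph{stacking} if, for every multiset $S$ and every integer $b$,
\begin{equation}\tag{$\star$}\label{eq:stack}
b>f(S)\quad\Longrightarrow\quad f(S+b)\geq f(S)+b\enspace.
\end{equation}
\end{definition}

The rule $\ca$ is stacking, so the next theorem
contains~\cite[Theorem~5]{Tr24}. As there, the players respond one after the
other, starting from the empty profile. What has to be shown is that an early
contributor never gains by withdrawing. Condition~\eqref{eq:stack} ensures that
she cannot get rid of any claimant by doing so.

\begin{algorithm}[ht]
\caption{Finding a Nash equilibrium under a common stacking rule}\label{alg:find}
\begin{algorithmic}[1]
\State $P\gets(0,\dots,0)$; $x\gets 0$
\While{some player $i\notin\sat(x)$ has $\cl_i(x)-x\leq\epsilon_i$}
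  \State $P_i\gets\cl_i(x)-x$; $x\gets x+P_i$
\EndWhile
\State \Return $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:existence}
If all the players of an RCGBAR have the same stacking rule $f$, then
Algorithm~\ref{alg:find} returns a Nash equilibrium after at most $n$ iterations.
It runs in polynomial time when $f$ is computable in polynomial time.
\end{theorem}
\begin{proof}
The pool only grows, and a player is satisfied once she has moved. So each player
moves at most once, and the running time follows from Lemma~\ref{lem:closure}. Let
$i_1,\dots,i_m$ be the players who move. Let $x_0=0$ and
$x_k=\cl_{i_k}(x_{k-1})$ be the successive pools. Define the monotone map $F$ by
$F(x)(r)=f(T_r(x))$. A pool $x$ is good for $i$ iff $\gamma_i\leq x$ and
$F(x)\leq x$.

We first show by induction that
\begin{equation}\label{eq:tight}
F(x_k)=x_k\qquad(0\leq k\leq m)\enspace.
\end{equation}
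This is clear for $k=0$. For $k\geq1$, let $z=F(x_k)$. Since $x_k$ is good for
$i_k$, we have $z\leq x_k$, and so $F(z)\leq z$. By (A1), $z\geq\gamma_{i_k}$.
Hence $z$ is good for $i_k$. Moreover $z\geq F(x_{k-1})=x_{k-1}$. The minimality
of $x_k$ gives $x_k\leq z$.

By~\eqref{eq:tight}, the final pool $x_m$ is good for all the players in
$\sat(x_m)$. A player outside $\sat(x_m)$ contributes nothing, and she has no good
choice because the loop has stopped. It remains to show that no player $i_k$ has a
smaller good choice.

Suppose that $i_k$ changes to a choice $Q\leq P_{i_k}$, and that the resulting
pool
\[
y=(x_m-x_k)+x_{k-1}+Q
\]
is good for her. As $y\geq x_{k-1}$, the minimality of $x_k$ gives $y\geq x_k$. We
also have $y\geq x_m-x_k$. We claim that $\sat(x_m)\subseteq\sat(y)$. Take
$j\in\sat(x_m)$ and $r\in\Res$, and let $b=\gamma_j(r)$.
\begin{itemize}
\item If $b\leq x_k(r)$, then $b\leq y(r)$.
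\item If $b>x_k(r)$, then $j\notin\sat(x_k)$, and so
$T_r(x_k)+b\subseteq T_r(x_m)$. By~\eqref{eq:tight}, $b>f(T_r(x_k))$.
Using~\eqref{eq:tight}, (A2) and~\eqref{eq:stack}, we obtain
\[
x_m(r)\geq f(T_r(x_k)+b)\geq x_k(r)+b\enspace.
\]
Hence $b\leq x_m(r)-x_k(r)\leq y(r)$.
\end{itemize}
This proves the claim. It follows that $y\geq F(y)\geq F(x_m)=x_m$, and therefore
$Q=P_{i_k}$.
\end{proof}

\begin{remark}
The order of the moves matters in this proof. Equation~\eqref{eq:tight} alone,
which for $\ca$ is the main invariant used in~\cite{Tr24}, does not exclude a
withdrawal. With $\gamma_1=A$ and $\gamma_2=A+B$, the pool of the profile
$(A+B,A)$ is exactly the sum of the goals, and yet player~$1$ gains by
contributing nothing.
\end{remark}

There is a least stacking rule. Call a multiset $\{s_1,\dots,s_k\}$, listed in
non-decreasing order, \emph{superincreasing} if $s_j>s_1+\dots+s_{j-1}$ for every
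$j$. Define
\[
\sigma(T)=\max\{\Sigma S\mid S\subseteq T\text{ and $S$ is superincreasing}\}\enspace.
\]

\begin{proposition}\label{prop:sigma}
The function $\sigma$ is a stacking rule, and $\sigma\leq f$ for every stacking
rule $f$. It is computable in polynomial time, and $\sigma(T)\leq2\max T-1$ for
every non-empty $T$.
\end{proposition}
\begin{proof}
Singletons are superincreasing, which gives (A1), and (A2) is clear. If
$b>\sigma(S)$, then $b$ can be appended to an optimal superincreasing submultiset
of $S$. This gives~\eqref{eq:stack}.

Let $f$ be a stacking rule, and let $\{s_1,\dots,s_k\}\subseteq T$ be
superincreasing. We show by induction that
$f(\{s_1,\dots,s_j\})=s_1+\dots+s_j$. By the induction hypothesis,
$s_j>f(\{s_1,\dots,s_{j-1}\})$. So~\eqref{eq:stack} gives one inequality, and (A1)
gives the other. By (A2), $f(T)\geq s_1+\dots+s_k$. Hence $f\geq\sigma$.

The sum of a non-empty superincreasing multiset is less than twice its largest
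element. To compute $\sigma(T)$, start from $R=\{0\}$, go through the elements $b$
of $T$ in non-decreasing order, and each time add $\{s+b\mid s\in R,\ s<b\}$ to
$R$. At the end, $\sigma(T)=\max R$, and $R\subseteq\{0,\dots,2\max T\}$
throughout.
\end{proof}

\begin{excont}
After the neighbours have moved in, a pool of at least five chairs has the claims
$T=\{4,5,\dots,5\}$, and $\sigma(T)=9$. Under $\sigma$, Algorithm~\ref{alg:find}
lets Ada bring four chairs and Ben bring five, and the result is good for all $22$
residents. Under $\ca$, it stops after Ada's move, and the result is good for her
alone.
\end{excont}

\section{Games without Nash equilibria}\label{sec:necessity}

We now show that Theorem~\ref{thm:existence} covers every consistent set of
attitudes. Our counterexamples all behave like the first part of
Example~\ref{ex:chairs}. We isolate this behaviour because the hardness proof uses
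it again.

\begin{definition}
An \emph{oscillator} is a game with a \emph{leader} $u$ and a \emph{follower} $v$,
in which all the other players are dummies, and such that:
\begin{enumerate}[label=\textup{(O\arabic*)}]
\item in the game with $u$ removed, no profile is good for $v$;
\item if a profile is good for both $u$ and $v$, then some smaller choice of $u$
yields a profile good for $u$;
\item when $v$ contributes nothing, the profile is good for $u$ iff she chooses
$\epsilon_u$;
\item the profile in which $u$ chooses $\epsilon_u$ and $v$ chooses $\epsilon_v$
is good for $v$.
\end{enumerate}
\end{definition}

The attitudes of dummies are irrelevant, and we give them the attitude of the
leader.

\begin{lemma}\label{lem:no-nash}
An oscillator has no Nash equilibrium.
\end{lemma}
\begin{proof}
Let $P$ be a Nash equilibrium, and suppose that it is good for $v$. If $P_u=0$,
removing $u$ leaves the pool unchanged and can only delete claims. By (A2) the
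pool stays good for $v$, contradicting (O1). So $u$ contributes and $P$ is good
for her. Then (O2) gives her a profitable deviation.

Hence $P$ is not good for $v$, and $P_v=0$. By (O3), $P_u=\epsilon_u$. By (O4),
$v$ has a profitable deviation.
\end{proof}

For an attitude $\alpha$, let $\hat\alpha(T)=\alpha(\max T,T)$ be the threshold of
a largest claimant. The first oscillator generalizes the game
of~\cite[Proposition~5]{Tr24}.

\begin{lemma}\label{lem:osc1}
If $\hat\alpha$ violates~\eqref{eq:stack}, there is an oscillator with one
resource type in which every player has the attitude $\alpha$.
\end{lemma}
\begin{proof}
Let $S$ and $b$ witness the violation, and let $s=\hat\alpha(S)$ and
$e=\hat\alpha(S+b)-s$. The multiset $S$ is not empty, because
$\hat\alpha(\{b\})=b$. Since $\hat\alpha(S+b)\geq b>s$, we have
\[
1\leq\max S\leq s<b\qquad\text{and}\qquad 1\leq e<b\enspace.
\]
The leader wants $\max S$ units and owns $s$. The follower wants $b$ units and
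owns $e$. For each element of $S-\max S$, one dummy wants that many units.

At every level in $[\max S,b)$ the claims are $S$. So a level below $b$ is good
for $u$ iff it is at least $s$, which gives (O3). At every level from $b$ on, the
claims are $S+b$. So a level is good for $v$ iff it is at least $s+e$, which gives
(O4). Property (O1) holds because $e<b$.

For (O2), the only profile good for $v$ is the one in which both players
contribute everything. There, $u$ can lower her choice to $\max(s-e,0)<s$. The
level becomes $\max(s,e)$, which lies in $[s,b)$ and is good for her.
\end{proof}

The second oscillator exploits a disagreement about one multiset of claims, either
between two attitudes or between two roles under the same attitude.

\begin{lemma}\label{lem:osc2}
Let $\alpha$ and $\beta$ be attitudes, possibly equal, with
$\hat\alpha(\{1,2\})=\hat\beta(\{1,2\})=3$. Suppose that
$\alpha(c,T)\neq\hat\beta(T)$, where $c=0$ or $c\in T-\max T$. Then there is an
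oscillator with three resource types whose attitudes are in $\{\alpha,\beta\}$.
\end{lemma}
\begin{proof}
Name the two pairs $(\alpha,c)$ and $(\beta,\max T)$ as $(\alpha_u,c_u)$ and
$(\alpha_v,c_v)$, in the order that makes
\[
t:=\alpha_v(c_v,T)<\alpha_u(c_u,T)\enspace.
\]
Then $t\geq\max T=\max(c_u,c_v)$. Let $E=T-c_u-c_v$, and consider the following
game.
\begin{center}
\begin{tabular}{lll}
\toprule
player & goal & endowment\\
\midrule
$u$, with attitude $\alpha_u$ & $c_uA+2D$ & $c_uA+3D$\\
$v$, with attitude $\alpha_v$ & $c_vA+B+2D$ & $(t-c_u)A+(|E|+1)B+2D$\\
a dummy $z$ & $D$ & $0$\\
a dummy for each element $e$ of $E$ & $eA+B$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

(O1) Without $u$ there are at most two units of $D$. If $v$ is satisfied, then so
is $z$. The claims on $D$ are then $\{1,2\}$, and $v$ requires three units.

(O2) A pool that satisfies both $u$ and $v$ contains $(\max T)A+B$, so its claims
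on $A$ are $T$. Only $t$ units of $A$ exist, so $u$ rejects $A$. Thus no profile
is good for both.

(O3) If $v$ contributes nothing, there is no $B$, and only $u$ and $z$ can be
satisfied. If $u$ is satisfied, the claims on $D$ are $\{1,2\}$ and she requires
three units. So she needs her whole endowment. The pool $\epsilon_u$ satisfies her
and is not contentious.

(O4) The pool $tA+(|E|+1)B+5D$ satisfies everyone. The resources $B$ and $D$ are
not oversubscribed, and $v$ accepts $A$ by the definition of $t$.
\end{proof}

\begin{lemma}\label{lem:cases}
Let $\Att$ be a non-empty set of attitudes that does not consist of a single
stacking rule. Then Lemma~\ref{lem:osc1} applies to some $\alpha\in\Att$, or
Lemma~\ref{lem:osc2} applies to some $\alpha,\beta\in\Att$.
\end{lemma}
\begin{proof}
Suppose that neither applies. For every $\alpha\in\Att$, the function $\hat\alpha$
satisfies~\eqref{eq:stack}. Taking $S=\{1\}$ and $b=2$, and using (A1), we get
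$\hat\alpha(\{1,2\})=3$. So for all $\alpha,\beta\in\Att$ and all $T$, we have
$\alpha(c,T)=\hat\beta(T)$ whenever $c=0$ or $c\in T-\max T$.

The case $c=0$ shows that the functions $\hat\beta$, for $\beta\in\Att$, are all
equal to one function $f$. Every admissible $c$ is $0$, or is $\max T$, or belongs
to $T-\max T$. In each case $\alpha(c,T)=f(T)$. So $\Att=\{f\}$ and $f$ is a
stacking rule, a contradiction.
\end{proof}

\begin{theorem}\label{thm:char}
In RCGBARs, a non-empty set of threshold attitudes is consistent iff it consists
of a single stacking rule. Every other non-empty set admits a game without Nash
equilibria that has two non-dummy players and at most three resource types.
\end{theorem}
\begin{proof}
Right to left is Theorem~\ref{thm:existence}. The rest follows from
Lemmas~\ref{lem:no-nash}--\ref{lem:cases}.
\end{proof}

For a real $\lambda\geq1$, let
$d_\lambda(T)=\min(\Sigma T,\lceil\lambda\max T\rceil)$. These rules go from $\ct$
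at $\lambda=1$ to $\ca$ as $\lambda\to\infty$. The second convention of
Example~\ref{ex:chairs} is $d_2$.

\begin{corollary}\label{cor:examples}
In RCGBARs, the following statements hold.
\begin{enumerate}
\item The rule $\sigma$ is the pointwise least consistent threshold attitude.
\item The rule $d_\lambda$ is consistent iff $\lambda\geq2$.
\item None of these rules is consistent: $\max(\max T,\Sigma T-\delta)$, for an
integer $\delta\geq1$; $\max(\max T,\lceil\theta\,\Sigma T\rceil)$, for
$0<\theta<1$; and the sum of the $k$ largest claims, for $k\geq1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item~1 follows from Theorem~\ref{thm:char} and Proposition~\ref{prop:sigma}.

Let $\lambda\geq2$ and $b>d_\lambda(S)$. Then $\max(S+b)=b$. The number
$d_\lambda(S)+b$ is at most $\Sigma S+b$, and it is less than $2b\leq\lambda b$.
So it is at most $d_\lambda(S+b)$, and $d_\lambda$ is stacking.

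The rule $d_\lambda$ with $\lambda<2$ and the first two rules of item~3
violate~\eqref{eq:stack} at $S=\{a\}$ and $b=a+1$, for $a$ large enough. For the
last rule, let $S$ consist of $k$ ones and let $b=k+1$. The value at $S$ is $k$,
and the value at $S+b$ is $2k<k+b$.
\end{proof}

Consistency is not preserved by making a rule stricter. The rule
$\max(\sigma(T),|T|)$ lies between the consistent rules $\sigma$ and $\ca$, but it
violates~\eqref{eq:stack} at $S=\{1,1\}$ and $b=3$.

\section{Nash equilibrium existence and complexity}\label{sec:complexity}

Each finite non-empty set $\Att$ of attitudes defines a decision problem.

\noindent\begin{minipage}{\linewidth}
\medskip\hrule height 1pt\smallskip
\textsf{EQUILIBRIUM EXISTENCE WITH ATOMIC ENDOWMENTS ($\ENE^{\Att}$)}
\smallskip\hrule
\begin{description}
\item[(in)] An RCGBAR, and a member of $\Att$ for each player.
\item[(out)] Does the game have a Nash equilibrium?
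\end{description}
\hrule\medskip
\end{minipage}

We show that the problem is NP-hard unless its answer is always yes. There are two
reductions from \textsf{3-SAT}. In both, every clause comes with a cycle of
deviations that only a true literal can stop.

\subsection{Attitudes that enforce mutual exclusion}

The first reduction needs a way to prevent two players from contributing together.

\begin{definition}
A \emph{lock} for an oscillator is a pair $(S,w)$, where $S$ is a non-empty
multiset with largest element $a$ and $w$ is an integer with $1\leq w\leq a$, such
that the attitudes $\alpha_u$ and $\alpha_v$ of the leader and the follower
satisfy:
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item $\alpha_u(a,S)=\alpha_u(0,S)=\alpha_v(0,S)=a$;
\item $\alpha_u(a,S+w)>a$ or $\alpha_u(0,S+w)>a$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:hard1}
If some oscillator with attitudes in $\Att$ has a lock, then $\ENE^{\Att}$ is
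NP-hard, even for goals and endowments of size bounded by a constant.
\end{lemma}
\begin{proof}
Fix the oscillator and the lock $(S,w)$, and let $a=\max S$. Given a 3CNF $\psi$,
let $H$ be the graph whose vertices are the clauses of $\psi$ and the two literals
of each variable. Its edges join each literal to its negation, each clause to its
literals, and any two distinct clauses. The game $G^\psi$ is built as follows.
\begin{itemize}
\item For each vertex $y$ there are a resource $X_y$ and a \emph{vertex player}
$y$, who wants and owns $aX_y$. For each element $s$ of $S-a$, a dummy wants
$sX_y$.
\item For each edge $\{y,z\}$, a dummy wants $wX_y+wX_z$.
\item For each clause $C$ there is a copy of the oscillator on fresh resources,
which we call \emph{local} to $C$. Its leader is merged with the vertex player
$C$, by adding their goals and adding their endowments. Its follower is $v_C$.
\end{itemize}
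The followers have the attitude $\alpha_v$, and all the other players have
$\alpha_u$. The construction takes polynomial time, and all goals and endowments
have bounded size.

Call a profile \emph{regular} if every vertex player who contributes is satisfied,
and let $I$ be the set of vertex players who contribute. In a regular profile, the
level of $X_y$ is $a$ if $y\in I$, and is $0$ otherwise. In particular, the vertex
players outside $I$ are not satisfied. Regular profiles have three properties.
\begin{enumerate}[label=(\roman*)]
\item If $I$ is independent in $H$, the claims on $X_y$ are $S$ for each $y\in I$.
By (L1), every satisfied vertex player or follower then accepts all the resources
$X_y$.
\item If $y,z\in I$ are adjacent, the claims on $X_y$ and the claims on $X_z$ both
include $S+w$. By (L2) and (A2), player $y$ then rejects $X_y$ or $X_z$.
\item The claims on the resources local to $C$ are those of the oscillator if
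$C\in I$, and those of the oscillator with its leader removed if $C\notin I$.
\end{enumerate}
No vertex player owns a resource that another vertex player wants. So if a vertex
player deviates from a regular profile to a profile that is good for her, the new
profile is regular. We show that $G^\psi$ has a Nash equilibrium iff $\psi$ is
satisfiable.

\emph{Right to left.} Take a satisfying valuation. Let the true literals
contribute their endowments, and let nobody else contribute. This profile is
regular, and $I$ is independent. By~(i) it is good for each true literal, who
needs all that she contributes. Every other vertex player has a neighbour in $I$,
so by~(ii) she has no good choice. By~(iii) and (O1), no follower has a good
choice. The profile is a Nash equilibrium.

\emph{Left to right.} Let $P$ be a Nash equilibrium. It is good for every
contributor. So it is regular, and $I$ is independent by~(ii). We claim that:
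\begin{enumerate}
\item \emph{$P$ is good for no follower, and so no follower contributes.} Suppose
that $P$ is good for $v_C$. By~(iii) and (O1), $C\in I$, so $P$ is also good for
$C$. By (O2), $C$ can keep $aX_C$ and reduce the local part of her choice, while
staying satisfied and accepting her local resources. The levels of the other
resources and the claims on them do not change. This deviation is profitable, a
contradiction.
\item \emph{$I$ contains no clause.} Suppose that $C\in I$. By claim~1 and (O3),
the local part of her choice is $\epsilon_u$. No other clause is in $I$, so the
resources local to the other clauses are at level $0$. If $v_C$ chooses
$\epsilon_v$, the profile stays regular with the same set $I$, and it is good for
$v_C$ by (O4) and~(i). By claim~1 this deviation is profitable, a contradiction.
\item \emph{Every clause has a literal in $I$.} Suppose that $C$ has none. By
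claim~2, $C$ is not satisfied and $I\cup\{C\}$ is independent. By (O3) and~(i),
contributing her whole endowment gives her a good profile, a contradiction.
\end{enumerate}
Thus $I$ is a set of literals that has no complementary pair and meets every
clause. So $\psi$ is satisfiable.
\end{proof}

\subsection{Lenient attitudes}

Call $\alpha$ \emph{lenient} if $\alpha(\max T,T)=\alpha(0,T)=\max T$ for every
$T$. A satisfied player with a lenient attitude accepts every resource on which
she has no claim or a largest claim. The attitude $\ct$ is lenient. Lenient
attitudes admit no lock, so they need their own reduction.

\begin{lemma}\label{lem:hard2}
If $\alpha$ is lenient, then $\ENE^{\{\alpha\}}$ is NP-hard, even for goals of
size at most $7$ and endowments of size at most $2$.
\end{lemma}
\begin{proof}
Given a 3CNF $\psi$, we use a resource $X_p$ for each variable $p$ and a resource
$A_C$ for each clause $C$. The players are as follows.
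\begin{center}
\begin{tabular}{llll}
\toprule
for each & players & goal & endowment\\
\midrule
variable $p$ & two \emph{voters} & $2X_p$ & $X_p$\\
clause $C$ & $u_C$ & $A_C+\sum_{\lnot p\in C}2X_p$ & $A_C$\\
 & $v_C$ & $2A_C$ & $A_C$\\
positive literal $p$ of $C$ & one \emph{large helper} & $2A_C+2X_p$ & $2A_C$\\
 & three \emph{small helpers} & $A_C+2X_p$ & $A_C$\\
\bottomrule
\end{tabular}
\end{center}
All the claims on $X_p$ are equal. Since $\alpha$ is lenient, a satisfied player
can therefore reject a resource only if it is some $A_C$, she claims one unit of
it, and its level is at least $2$. We show that the game has a Nash equilibrium
iff $\psi$ is satisfiable.

\emph{Left to right.} Given a Nash equilibrium, make $p$ true iff the level of
$X_p$ is $2$. Suppose that a clause $C$ is false. Its helpers are not satisfied,
so they contribute nothing, and the pool contains all the $X_p$ that $u_C$ wants.
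Level~$1$ of $A_C$ is then good for $u_C$ and not for $v_C$, level~$2$ is good for
$v_C$, and level~$0$ is good for neither. If neither of the two contributes, $u_C$
gains by contributing. If only $u_C$ does, $v_C$ gains by contributing. If both
do, $u_C$ gains by withdrawing. If only $v_C$ does, she gains by withdrawing. So
no clause is false.

\emph{Right to left.} Take a satisfying valuation, and let the voters of $p$
contribute iff $p$ is true. No voter has a profitable deviation. With the levels
of the $X_p$ fixed, each clause $C$ can be treated separately. The players of $C$
who lack some $X_q$ have no good choice, and they will contribute nothing.

If $C$ has no true positive literal, it has a true negative one. Then $u_C$ and
all the helpers lack some $X_q$. Let nobody contribute $A_C$. The player $v_C$
cannot reach level $2$ alone, so she has no profitable deviation.

Now let $p$ be a true positive literal of $C$. The claims on $A_C$ form the same
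multiset $T$ at all levels from $2$ on, and $T$ contains $1$ and $2$. Let
$t=\alpha(1,T)\geq2$.
\begin{itemize}
\item If $t=3$, let exactly the three small helpers for $p$ contribute $A_C$. The
profile is good for all the satisfied players of $C$. A helper who withdraws
obtains level $2$, which she rejects.
\item If $t\neq3$, let only the large helper for $p$ contribute, with $2A_C$. The
profile is good for her, and she needs both units. It is also good for the other
satisfied players who claim two units. For those who claim one unit it is good if
$t=2$. If $t\geq4$ they have no good choice, since they can only reach the levels
$2$ and $3$.
\end{itemize}
In every case, no player of $C$ has a profitable deviation.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:dichotomy}
Let $\Att$ be a finite non-empty set of threshold attitudes. If $\Att$ consists of
a single stacking rule, then every RCGBAR with attitudes in $\Att$ has a Nash
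equilibrium. Otherwise, $\ENE^{\Att}$ is NP-hard, even when the sizes of goals and
endowments are bounded by a constant that depends only on $\Att$. In that case it
is NP-complete if the attitudes in $\Att$ are computable in polynomial time.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:existence}, and membership in NP follows
from Corollary~\ref{cor:verification}. For hardness we use Lemma~\ref{lem:cases}.

Suppose that Lemma~\ref{lem:osc2} applies. Its oscillator has the lock
$(\{2\},1)$: condition (L1) follows from (A1), and (L2) from
$\hat\alpha_u(\{1,2\})=3$. We conclude with Lemma~\ref{lem:hard1}.

Suppose that Lemma~\ref{lem:osc1} applies to $\alpha\in\Att$. If $\alpha$ is
lenient, we conclude with Lemma~\ref{lem:hard2}. If not, take a multiset $T$ with
the fewest elements such that $\alpha(\max T,T)>\max T$ or $\alpha(0,T)>\max T$.
By (A1), $T$ has at least two elements. Let $w$ be its least element and let
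$S=T-w$, so that $\max S=\max T$. For $\alpha_u=\alpha_v=\alpha$, condition (L1)
holds by the minimality of $T$, and (L2) holds by its choice. So $(S,w)$ is a lock
for the oscillator of Lemma~\ref{lem:osc1}, and we conclude with
Lemma~\ref{lem:hard1}.
\end{proof}

\begin{corollary}\label{cor:open}
In RCGBARs, deciding whether a Nash equilibrium exists is NP-complete for
contention-tolerant preferences and for private contention-averse preferences,
even when all goals and endowments have size at most $7$.
\end{corollary}
\begin{proof}
Membership follows from Corollary~\ref{cor:verification}. For $\ct$, apply
Lemma~\ref{lem:hard2}. For $\pca$, we have $\pca(0,\{1,2\})=2$ and
$\pca(2,\{1,2\})=3$. So Lemma~\ref{lem:osc2} applies with $c_u=2$, $c_v=0$, $t=2$
and $E=\{1\}$. Apply Lemma~\ref{lem:hard1} with the lock $(\{2\},1)$. The largest
goal is $2A+2D+2X_C$, and the largest endowment is $2A+3D+2X_C$.
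\end{proof}

\section{Other variants}\label{sec:variants}

\subsection{Arbitrary notions of goodness}

One could hope to beat the factor two with preferences that are not monotone, that
link several resource types, or that depend on the names and goals of all the
players. This is impossible as long as goodness is independent of the endowments,
is a property of the pool, and lies between $\ca$ and $\ct$.

\begin{proposition}\label{prop:arbitrary}
Consider one resource type and two players who want $a$ and $b$ units, with
$1\leq a<b$. Let their sets of good levels be any $L_1,L_2\subseteq\mathbb{N}$
that contain the levels good under $\ca$ and contain only levels good under $\ct$.
If $L_1$ or $L_2$ contains a contentious level, then for some atomic endowments
there is no Nash equilibrium.
\end{proposition}
\begin{proof}
The contentious levels are those in $[b,a+b)$. The set $L_1$ contains $[a,b)$ and
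no level below $a$. Let $t=\min L_2$, so that $b\leq t\leq a+b$. Give $a$ units to
player~$1$ and $t-a$ units to player~$2$.

If player~$2$ contributes nothing in an equilibrium, then player~$1$ contributes
$a$, and player~$2$ gains by contributing everything. So player~$2$ contributes,
the level is good for her, and both players contribute everything. If $t<a+b$,
player~$1$ can contribute less and reach the level $\max(a,t-a)\in[a,b)$. If
$t=a+b$, then it is $L_1$ that contains a level in $[b,a+b)$, and player~$1$ can
reach it by contributing less. Both deviations are profitable.
\end{proof}

With $a=b-1$, a guarantee of existence thus forces both players to reject the
level $2b-2$, although the largest claim is $b$. This matches the bound
$2\max T-1$ of Proposition~\ref{prop:sigma} for every $b\geq2$.

\subsection{Endowments with bundles}

The general games of~\cite{Tr24} allow an endowment to contain bundles, which are
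contributed whole or not at all. An adaptation of~\cite[Proposition~1]{Tr24} shows
that Theorem~\ref{thm:existence} cannot accommodate any shape of bundle.

\begin{proposition}\label{prop:bundles}
Let $K$ be a bundle of size at least $2$, and let two players own one indivisible
copy of $K$ each. There are goals for which no Nash equilibrium exists, whatever
the threshold attitudes.
\end{proposition}
\begin{proof}
Let $A$ occur in $K$, and let $\gamma_1=A$ and $\gamma_2=2K-A$. The pool $0$
satisfies nobody, the pool $K$ satisfies only player~$1$, and
$2K=\gamma_1+\gamma_2$. None of them is contentious. So
$(0,0)\to(K,0)\to(K,K)\to(0,K)\to(0,0)$ is a cycle of profitable deviations
through all four profiles.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

With atomic endowments, the existence of equilibria does not rest on the absence
of contention. Among threshold attitudes, it rests on a threshold that is common
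to all the players and satisfies~\eqref{eq:stack}. The requirement $\Sigma T$
of~\cite{Tr24} can be lowered to $\sigma(T)$, which is less than twice the largest
claim, and no further. Wherever the guarantee fails, deciding existence is
NP-hard. Table~\ref{tab:summary} lists the main cases.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
attitudes & existence of a Nash equilibrium\\
\midrule
$\ca$ & always (\cite{Tr24}, Th.~\ref{thm:existence})\\
$d_\lambda$ with $\lambda\geq2$ & always (Cor.~\ref{cor:examples})\\
$\sigma$ & always (Cor.~\ref{cor:examples})\\
$d_\lambda$ with $1\leq\lambda<2$ rational & NP-complete (Cor.~\ref{cor:examples}, Th.~\ref{thm:dichotomy})\\
a fixed shortage $\delta\geq1$ tolerated & NP-complete (Cor.~\ref{cor:examples}, Th.~\ref{thm:dichotomy})\\
the $k$ largest claims covered & NP-complete (Cor.~\ref{cor:examples}, Th.~\ref{thm:dichotomy})\\
$\ct$ & NP-complete (Cor.~\ref{cor:open})\\
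$\pca$ & NP-complete (Cor.~\ref{cor:open})\\
any two distinct threshold attitudes & NP-hard (Th.~\ref{thm:dichotomy})\\
\bottomrule
\end{tabular}
\caption{Pure Nash equilibria in RCGBARs.}\label{tab:summary}
\end{table}

\paragraph{Related work.}
The closest work is~\cite{Tr24}, which builds on the individual resource games
of~\cite{Tr16,Tr20}. The model is taken from there, and so are several ideas.
Lemma~\ref{lem:closure} and Algorithm~\ref{alg:find} follow its algorithms. Its
Propositions~5 and~6 show that $\ct$ and $\pca$ are not consistent. In the second
of these, as in Lemma~\ref{lem:osc2}, one player activates a claim that only
another player minds. Dummies that punish an incompatible pair of contributions
appear in its Lemma~1. Cycles of deviations switched on by other players appear in
its Theorem~3, which proves that existence is NP-complete under $\ct$ when the
endowments contain bundles. Corollary~\ref{cor:open} removes the bundles. We know
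of no earlier study of the range of attitudes between $\ct$ and $\ca$.

The question of which local ingredients guarantee a pure equilibrium has been
answered in other models. Harks and Klimm~\cite{HK12} characterize the consistent
sets of continuous cost functions in weighted congestion games. Gopalakrishnan,
Marden and Wierman~\cite{GMW14} characterize the distribution rules that guarantee
an equilibrium in cost sharing games, and find that they must induce potential
games. Here the guarantee does not come from a potential, since improvements can
cycle even under $\ca$, as the revised version of~\cite{Tr24} shows.

For public goods games on directed networks, Papadimitriou and Peng~\cite{PP23}
prove a complexity dichotomy over utility functions. They too use clause gadgets
that are unstable unless a literal is true. Gilboa~\cite{Gi24} completes the
classification of finite best-response patterns on undirected networks. In those
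games the good is non-rivalrous and access to it is restricted by a graph, whereas
here there is a single pool of rivalrous resources. Finally, superincreasing
sequences are familiar from the knapsack cryptosystem of Merkle and
Hellman~\cite{MH78}. We use only the notion.

\paragraph{Open problems and future work.}
Theorem~\ref{thm:char} assumes that the players judge each resource type
separately. Proposition~\ref{prop:arbitrary} shows that the factor two survives
without this assumption, but we have no characterization in that generality. Our
reductions use unboundedly many resource types, and it would be interesting to
classify the attitudes when that number is fixed and quantities are written in
binary. Lastly, Example~\ref{ex:chairs} shows that the choice of a stacking rule
can greatly change how many players find an equilibrium good. We have not studied
which rule a community should choose.

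\begin{thebibliography}{9}

\bibitem{Gi24}
M.~Gilboa.
\newblock A characterization of complexity in public goods games.
\newblock In {\em Proceedings of ICALP 2024}, 2024. arXiv:2301.11580.

\bibitem{GMW14}
R.~Gopalakrishnan, J.~R. Marden, and A.~Wierman.
\newblock Potential games are necessary to ensure pure Nash equilibria in cost
sharing games.
\newblock {\em Mathematics of Operations Research}, 39(4):1252--1296, 2014.

\bibitem{HK12}
T.~Harks and M.~Klimm.
\newblock On the existence of pure Nash equilibria in weighted congestion games.
\newblock {\em Mathematics of Operations Research}, 37(3):419--436, 2012.

\bibitem{MH78}
R.~C. Merkle and M.~E. Hellman.
\newblock Hiding information and signatures in trapdoor knapsacks.
\newblock {\em IEEE Transactions on Information Theory}, 24(5):525--530, 1978.

\bibitem{PP23}
C.~Papadimitriou and B.~Peng.
\newblock Public goods games in directed networks.
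\newblock {\em Games and Economic Behavior}, 139:161--179, 2023.

\bibitem{Tr16}
N.~Troquard.
\newblock Nash equilibria and their elimination in resource games.
\newblock In {\em Proceedings of IJCAI 2016}, pages 503--509, 2016.

\bibitem{Tr20}
N.~Troquard.
\newblock Individual resource games and resource redistributions.
\newblock {\em Journal of Logic and Computation}, 30(5):1023--1062, 2020.

\bibitem{Tr24}
N.~Troquard.
\newblock Existence and verification of Nash equilibria in non-cooperative
contribution games with resource contention.
\newblock {\em Annals of Mathematics and Artificial Intelligence},
92(2):317--353, 2024.
\newblock Revised version: arXiv:2403.20161, whose numbering we follow.

\end{thebibliography}
\end{document}
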